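# The Price of Foresight in Learning Changing Concepts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner sees one random example from each of $n$ concepts, and knows only that the sequence of concepts lies in a given set. It may be asked to estimate the sequence in hindsight, or to predict it online. We determine, up to constant factors, how much harder the second task can be than the first. Suppose that estimation error $\epsilon$ is achievable, and that the label of some one point of the domain has at most $2^{\gamma n}$ possible trajectories. Then the sequence can be predicted with error $O(\epsilon\log^3(1/\epsilon)/\log\log(1/\epsilon)+\gamma)$. If the distribution of the examples is known, this improves to $O(\epsilon\log^2(1/\epsilon)+\gamma)$. Both bounds are optimal. It follows that a changing concept is predictable if and only if it is estimable and the label of a single point is predictable. Our strategies use the estimation algorithm as a black box, and need no bound on the speed of change or on the VC-dimension.

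**Keywords:** computational learning theory, concept drift, estimation, prediction, batch-to-online conversion

## 1. Introduction

We consider the model of Bartlett, Ben-David, and Kulkarni (2000), in which knowledge about a changing environment takes the form of a set $F_n$ of legal sequences of concepts. An unknown legal sequence $(f_1,\dots,f_n)$ labels independent examples $x_1,\dots,x_n$ from an unknown distribution, with $f_t$ labelling $x_t$. In *estimation*, the learner approximates the whole sequence after seeing all the examples. In *prediction*, it must approximate $f_t$ before seeing $x_t$.

Estimation does not always imply prediction. Suppose that each $f_t$ is one of the two constant functions, and that every such sequence is legal. Each example then identifies its concept exactly, but says nothing about the next one. In this example the difficulty is already visible at any single point of the domain. This suggests two questions.

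**Obstruction.** Is there any other way for an estimable set of sequences to be unpredictable?

**Price.** If not, how much larger than the estimation error can the prediction error be?

We show that there is no other obstruction, and we find the price. The answer is simplest when some point has a label that is known at all times, as the origin does for homogeneous halfspaces and the all-ones vector does for monotone conjunctions. Then, for *every* set of legal sequences, estimation error $\epsilon$ implies prediction error of order at most

$$\epsilon\log^2\frac1\epsilon\quad\text{(distribution known)},\qquad\quad \epsilon\,\frac{\log^3(1/\epsilon)}{\log\log(1/\epsilon)}\quad\text{(distribution unknown)}.$$

Both rates are attained, including the iterated logarithm. For a concept that does not change, the corresponding price is at most one logarithm (Haussler, Littlestone, & Warmuth, 1994).

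The closest earlier result is Theorem 10 of Bartlett et al. (2000), which predicts with the last function of an estimated window. It requires the estimates to be conservative, meaning that in a suitable sense they fluctuate no more than the target. Its bound also contains the average distance between consecutive concepts, so it gives nothing for change that is structured but fast. Slow drift has been studied in detail (Helmbold & Long, 1994; Long, 1999; Hanneke, Kanade, & Yang, 2015; Mazzetto & Upfal, 2023). We do not improve the rates known for that particular structure.

Several authors have converted batch guarantees into online ones for a fixed class of functions. Kakade and Kalai (2005) do so when the instances are known in advance. Lazaric and Munos (2009) and Wu, Heidari, Grama, and Szpankowski (2022) treat VC classes under an unknown distribution. Foster, Han, Qian, and Rakhlin (2024) assume an estimator that is accurate on every prefix of the data, and lose a factor that depends on the size of the class. These results do not answer our questions. A sequence of concepts is a single concept on the pairs $(t,x)$, but the pairs $(t,x_t)$ are neither identically distributed nor known in advance, and an estimable class on these pairs can have large VC-dimension.

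Our proofs borrow several ideas. Running a learner on all labellings of a sample goes back to Benedek and Itai (1991); see also Hopkins, Kane, Lovett, and Mahajan (2022). Describing a labelling by the positions of a learner's mistakes is a device of Ben-David, Pál, and Shalev-Shwartz (2009). We also use epochs as in Lazaric and Munos (2009), and leave-one-out symmetry as in Haussler et al. (1994). Summing estimation errors over sampling rates is analogous to the identity of Guo, Shamai, and Verdú (2005) between filtering and smoothing in Gaussian noise.

Section 2 fixes the notation. Section 3 shows that any estimation algorithm, run at a range of sampling rates, compresses the labels of a sample. Section 4 builds prediction strategies from this, and Section 5 gives the matching lower bounds. We ignore computational cost throughout.

## 2. Basic notation

Let $F$ be a class of $\{0,1\}$-valued functions on a set $X$, and let $F_n\subseteq F^n$ be a nonempty set of legal sequences. We take $X$ to be countable, to avoid questions of measurability. For sequences of functions $\bar f,\bar g$, a distribution $P$ on $X$, and $u\in X^n$, write

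$$\|\bar f-\bar g\|_P=\sum_{t=1}^n P\{x:f_t(x)\ne g_t(x)\},\qquad \bar f(u)=(f_1(u_1),\dots,f_n(u_n)).$$

The *error* of $\bar h$ on the target $\bar f$ is $\|\bar h-\bar f\|_P/n$. The point mass at $a$ is denoted $\delta_a$, and $\log$ is to base 2.

**Definition 1.** An *estimation algorithm* maps each element of $(X\times\{0,1\})^n$ to a sequence $\bar h$ of $\{0,1\}$-valued functions on $X$, possibly using random coins. It is a *prediction strategy* if $h_t$ depends only on the coins and the first $t-1$ examples. It is *informed* if it is also told $P$. It is an *$\epsilon$-estimator* for $F_n$ if its expected error on the sample $(x_t,f_t(x_t))_{t\le n}$, with $x\sim P^n$, is at most $\epsilon$ for all $P$ and all $\bar f\in F_n$.

Let $\mathrm{est}(F_n)$ and $\mathrm{pred}(F_n)$ be the infima of the worst-case expected error over uninformed estimation algorithms and uninformed prediction strategies. Let $\mathrm{est}^*(F_n)$ and $\mathrm{pred}^*(F_n)$ be the corresponding infima over informed ones.

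An algorithm that $(\epsilon,\delta)$-estimates $F_n$ in the sense of Bartlett et al. (2000) is an $(\epsilon+\delta)$-estimator. In the other direction, Markov's inequality turns our conclusions into guarantees of that form.

**Definition 2.** The set of *trajectories* of a point $a\in X$ is

$$T_a=\{(f_1(a),\dots,f_n(a)):\bar f\in F_n\}.$$

Define $\gamma(F_n)=\min_a\frac1n\log|T_a|$. We call $a$ an *anchor* if $|T_a|=1$.

A prediction strategy makes a *mistake* at time $t$ if $h_t(x_t)\ne f_t(x_t)$. Since $x_t$ is independent of $h_t$, the expected number of mistakes is $E\|\bar h-\bar f\|_P$. We combine strategies using the weighted majority algorithm.

**Lemma 3** (Littlestone & Warmuth, 1994). *Let $\pi$ be a probability distribution on a finite set of strategies, called experts, and let $B$ be an interval of time. There is a strategy that, on every sequence of examples and for every expert $e$, makes at most $3(m_e+\log(1/\pi(e)))$ mistakes during $B$, where $m_e$ is the number of mistakes of $e$ during $B$.*

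**Proof:** Start with weights $\pi$, hypothesize the pointwise weighted majority, and halve the weight of each expert that errs. After $m$ mistakes the total weight is at most $(3/4)^m$. It is at least $\pi(e)2^{-m_e}$, and $\log(4/3)>1/3$. □

## 3. Rehearsing an estimation algorithm

In this section, $a$ is an anchor with trajectory $(b_1,\dots,b_n)$, and $A$ is an $\epsilon$-estimator for $F_n$, possibly informed, with $0<\epsilon\le1/4$. Put

$$J=\lceil\log(1/\epsilon)\rceil\ge2,\qquad \alpha_j=2^{j-J}\quad(0\le j\le J).$$

Replacing an example by $(a,b_t)$ hides it from $A$. If we do this at random, $A$ still receives a correctly labelled sample from some distribution, so its guarantee applies. We reveal a sample in stages, doubling the visible fraction each time, and use each estimate to guess the labels revealed next.

**Definition 4.** A *seed* consists of independent *levels* $\lambda_1,\dots,\lambda_n\in\{0,\dots,J\}$ with $\Pr(\lambda_t\le j)=\alpha_j$, together with independent coins for $J+1$ runs of $A$. Fix a seed. For a distribution $Q$, points $u\in X^n$ and labels $z\in\{0,1\}^n$, the *rehearsal* $R(Q,u,z)$ is defined as follows.

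- Let $\bar g^{-1}$ be identically zero. For $0\le j\le J$, let $\bar g^j$ be the output of $A$ on the sample whose $t$th entry is $(u_t,z_t)$ if $\lambda_t\le j$, and $(a,b_t)$ otherwise. If $A$ is informed, it is told the distribution $Q_j=\alpha_jQ+(1-\alpha_j)\delta_a$.
- The *output* of the rehearsal is $\bar g^J$.
- Time $t$ is a *surprise* if $z_t\ne g_t^{\lambda_t-1}(u_t)$. With $S$ the set of surprises, the *weight* of $z$ is $\pi_{Q,u}(z)=\epsilon^{|S|}(1-\epsilon)^{n-|S|}$.

The sequence $\bar g^{j-1}$ depends only on the labels at levels below $j$. Hence, given $Q$, $u$ and the seed, $z$ can be recovered from $S$ one level at a time. So $z\mapsto S$ is a bijection onto the subsets of $\{1,\dots,n\}$, and $\pi_{Q,u}$ is a probability distribution on $\{0,1\}^n$.

**Lemma 5.** *Let $\bar f\in F_n$, and let $u\sim Q^n$ be independent of the seed. The rehearsal $R(Q,u,\bar f(u))$ satisfies*

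1. $E\|\bar g^J-\bar f\|_Q\le\epsilon n$,
2. $E|S|\le(2J+1)\epsilon n$,
3. $E\log\big(1/\pi_{Q,u}(\bar f(u))\big)\le3J^2\epsilon n$.

**Proof:** In run $j$, the input to $A$ is a sample from $Q_j^n$ labelled by $\bar f$. Since $Q_j\ge\alpha_jQ$,

$$E\|\bar g^j-\bar f\|_Q\le\frac{\epsilon n}{\alpha_j}.\tag{1}$$

Taking $j=J$ gives the first part.

The expected number of times at level 0 is $2^{-J}n\le\epsilon n$. For $j\ge1$, condition on the set $\{t:\lambda_t<j\}$, on the points $u_t$ at these times, and on the coins. This fixes $\bar g^{j-1}$. Any other time $t$ has level $j$ with conditional probability

$$\frac{\alpha_j-\alpha_{j-1}}{1-\alpha_{j-1}}\le2\alpha_{j-1},$$

and, independently of this, $u_t\sim Q$. The conditional expected number of surprises at level $j$ is therefore at most $2\alpha_{j-1}\|\bar g^{j-1}-\bar f\|_Q$. By (1), this has expectation at most $2\epsilon n$. Summing over the levels gives the second part.

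Finally, $\log(1/(1-\epsilon))\le2\epsilon$, so $\log(1/\pi_{Q,u}(z))\le J|S|+2\epsilon n$. The third part follows because $2J^2+J+2\le3J^2$. □

## 4. Prediction

The following theorem is our main upper bound. Notice that in its second part the estimation algorithm may know the distribution, although the prediction strategy does not.

**Theorem 6.** *Let $F_n$ be any set of sequences that has an $\epsilon$-estimator, possibly informed, with $0<\epsilon\le1/4$. Let $J=\lceil\log(1/\epsilon)\rceil$. Then*

1. $\mathrm{pred}^*(F_n)\le30\,\epsilon J^2+3\gamma(F_n)$,
2. $\mathrm{pred}(F_n)\le111\,\epsilon J^3/\log(J+1)+3\gamma(F_n)$.

An informed strategy can draw $n$ points from $P$ and rehearse every labelling of them. An uninformed strategy has only $m-1$ points at time $m$, and the guarantee for $A$ under their empirical distribution says nothing about a new point. The next lemma deals with this by inserting the query point into the rehearsal and letting $A$ supply its labels. By symmetry, all of these labels are usually correct.

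**Lemma 7.** *Under the assumptions of Section 3, let $m\ge1$ and let $B\subseteq\{m,\dots,n\}$ be an interval with $|B|\le Jm$. There is an uninformed strategy that, for all $P$ and all $\bar f\in F_n$, makes at most $18J^2\epsilon n$ expected mistakes during $B$.*

**Proof:** The strategy draws a seed and independent uniform indices $I_1,\dots,I_n\in\{1,\dots,m\}$. For each $x\in X$, define

$$w^x=(x_1,\dots,x_{m-1},x),\qquad Q^x=\frac1m\sum_{i=1}^m\delta_{w^x_i},\qquad u^x_t=w^x_{I_t}.$$

For $z\in\{0,1\}^n$, let $z^x$ be the labelling with the following two properties:

- $z^x_t=z_t$ whenever $I_t<m$;
- no time $t$ with $I_t=m$ is a surprise in $R(Q^x,u^x,z^x)$.

There is exactly one such labelling. Indeed, once the labels at levels below $j$ are fixed, so is $\bar g^{j-1}$, and the two properties then prescribe the labels at level $j$.

We introduce one expert $\bar e^z$ for each $z$. To evaluate $e^z_t$ at $x$, compute the output $\bar g^J$ of $R(Q^x,u^x,z^x)$ and return $g^J_t(x)$. Give this expert the weight $\pi(z)=\pi_{Q^a,u^a}(z)$, in which the anchor takes the place of the query point. The experts and their weights are determined before time $m$. The strategy applies Lemma 3 to them during $B$.

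We compare with the expert indexed by $z^*=\bar f(u^a)$. Given $x_1,\dots,x_{m-1}$, the vector $u^a$ has distribution $(Q^a)^n$ and is independent of the seed. So Lemma 5 gives

$$E\log(1/\pi(z^*))\le3J^2\epsilon n.\tag{2}$$

To bound the mistakes of this expert, let $x\sim P$ be independent of everything else. Consider the correctly labelled rehearsal $R(Q^x,u^x,\bar f(u^x))$, with output $\bar g^J$ and set of surprises $S$. For $1\le i\le m$, put

$$S_i=|\{t\in S:I_t=i\}|,\qquad W_i=|\{t\le n:g^J_t(w^x_i)\ne f_t(w^x_i)\}|.$$

Then $\sum_iS_i=|S|$ and $\frac1m\sum_iW_i=\|\bar g^J-\bar f\|_{Q^x}$.

Now permute the coordinates of $w^x$, and rename the indices $I_t$ accordingly. This preserves the joint distribution of $w^x$, the indices and the seed, because $w^x\sim P^m$. It leaves $Q^x$ and $u^x$, and hence the rehearsal, unchanged, and it permutes the pairs $(S_i,W_i)$. These pairs are therefore identically distributed. Applying Lemma 5 conditionally on $w^x$, we obtain

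$$EW_m\le\epsilon n,\qquad ES_m\le\frac{(2J+1)\epsilon n}{m}.\tag{3}$$

The labelling $\bar f(u^x)$ agrees with $z^*$ whenever $I_t<m$. If $S_m=0$, it also has the second defining property, so it equals $(z^*)^x$. In that case $e^{z^*}_t(x)=g^J_t(x)$ for all $t$. Thus, in every case,

$$|\{t\in B:e_t^{z^*}(x)\ne f_t(x)\}|\le W_m+|B|S_m.$$

For $t\in B$, the example $x_t$ is independent of $\bar e^{z^*}$. So the expectation of the left side is the expected number of mistakes of this expert during $B$. By (3), it is at most $(2J^2+J+1)\epsilon n\le3J^2\epsilon n$. Lemma 3 and (2) now give the result. □

**Proof of Theorem 6:** Suppose first that there is an anchor.

An informed strategy draws a seed and its own sample $u\sim P^n$. It applies Lemma 3 to the outputs of the rehearsals $R(P,u,z)$, with weights $\pi_{P,u}(z)$. Comparing with $z=\bar f(u)$ and using Lemma 5, its expected number of mistakes is at most

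$$3(1+3J^2)\epsilon n\le10J^2\epsilon n.\tag{4}$$

An uninformed strategy sets $m_i=(J+1)^i(\lfloor\epsilon n\rfloor+1)$ for $i\ge0$. It predicts arbitrarily before time $m_0$, and applies Lemma 7 on each interval $\{t\le n:m_i\le t<m_{i+1}\}$. The $i$th interval has length at most $Jm_i$, and it is empty unless $(J+1)^i<1/\epsilon\le2^J$. So there are at most $1+J/\log(J+1)\le2J/\log(J+1)$ nonempty intervals. The expected number of mistakes is at most

$$\epsilon n+\frac{36J^3\epsilon n}{\log(J+1)}\le\frac{37J^3\epsilon n}{\log(J+1)}.\tag{5}$$

In general, choose $a$ with $\log|T_a|=n\gamma(F_n)$, and partition $F_n$ according to the trajectory of $a$. Each part has $a$ as an anchor, and the given algorithm is an $\epsilon$-estimator for it. Construct one strategy for each part as above, and combine them by Lemma 3 with equal weights. The strategy for the part containing the target satisfies (4) or (5), respectively, which gives the two bounds. □

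We can now answer the first question of the introduction.

**Corollary 8.** *Let $F_1,F_2,\dots$ be sets of sequences of lengths $1,2,\dots$, and fix any $a\in X$. The following are equivalent as $n\to\infty$.*

1. $\mathrm{pred}(F_n)\to0$.
2. *$\mathrm{est}(F_n)\to0$, and there are prediction strategies whose worst-case expected error under the single distribution $\delta_a$ tends to zero.*
3. *$\mathrm{est}^*(F_n)\to0$ and $\gamma(F_n)\to0$.*

**Proof:** The first statement clearly implies the second, and the third implies the first by Theorem 6. Assume the second, and consider a strategy with worst-case expected error $\eta\le1/2$ under $\delta_a$. Choose $b$ uniformly from $T_a$, and a target with this trajectory. Then $h_t(a)$ is a guess of $b_t$ from $b_1,\dots,b_{t-1}$. Let $H$ denote entropy and $H_2$ the binary entropy function. Fano's inequality and concavity give

$$\log|T_a|=\sum_tH(b_t\mid b_1,\dots,b_{t-1})\le\sum_tH_2\big(\Pr(h_t(a)\ne b_t)\big)\le nH_2(\eta).$$

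So $\gamma(F_n)\to0$. Since $\mathrm{est}^*\le\mathrm{est}$, the third statement holds. □

In particular, if the functions in $F$ all agree at some point, then estimability and predictability coincide for every structure of change over $F$.

Bartlett et al. (2000) also allow the legal set to depend on $P$, and consider long sequences whose short windows are legal. Our method applies to this setting under the following condition.

**Definition 9.** Suppose that the functions in $F$ all agree at a point $a$. A family of legal sets $F_k(P)\subseteq F^k$ is *closed under dilution* if $F_k(P)\subseteq F_k(\alpha P+(1-\alpha)\delta_a)$ for all $P$ and all $0<\alpha\le1$. An $\epsilon$-estimator for the family has expected error at most $\epsilon$ for all $P$ and all $\bar f\in F_k(P)$.

Dilution multiplies all probabilities of disagreement within $F$ by $\alpha$. So any family defined by upper bounds on these probabilities, such as the slowly changing sequences, is closed under dilution.

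**Theorem 10.** *Suppose that $F_k(\cdot)$ is closed under dilution and has an uninformed $\epsilon$-estimator, with $0<\epsilon\le1/4$. Divide $\{1,\dots,M\}$ into consecutive blocks of length $k$, with possibly a shorter block at the end. There is an uninformed strategy that uses only the time and the last $2k$ examples, and has expected error at most*

$$10\,\epsilon\lceil\log(1/\epsilon)\rceil^2+\frac{2k}{M}$$

*for every $P$ and every target in $F^M$ whose complete blocks all lie in $F_k(P)$.*

**Proof:** The proof of Lemma 5 uses the guarantee for $A$ only under dilutions of $Q$, so it applies to every $\bar f\in F_k(Q)$. Since $A$ is uninformed, a rehearsal can be carried out without knowing $Q$. In each complete block after the first, use the strategy that gave (4), taking $u$ to be the points of the preceding block. These have distribution $P^k$ and are independent of the points in the current block, so the expected number of mistakes in the block is at most $10J^2\epsilon k$. At most $2k$ times remain. □

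This theorem needs no conservativeness, and its bound has no term for the speed of change.

## 5. Lower bounds

We now show that none of the logarithmic factors in Theorem 6 can be improved. A single set of sequences serves for both bounds.

**Theorem 11.** *Let $q\ge1$, $\ell\ge8$ and $n\ge q2^{4\ell}$ be integers, and put $L=\lfloor\ell/\log(4\ell^2)\rfloor\ge1$. There are a class $F$ of VC-dimension $q$ on a finite domain, and a set $F_n\subseteq F^n$ with an anchor, such that*

$$\mathrm{est}(F_n)\le\frac{4q}{n},\qquad\mathrm{pred}^*(F_n)\ge\frac{q\ell^2}{16n},\qquad\mathrm{pred}(F_n)\ge\frac{qL\ell^2}{16n}.$$

The proof is in Appendix A, and the idea is as follows. The label of a point first spells out an $\ell$-bit address. Much later, the label equals 1 during the one interval, out of $2^\ell$, that the address names. A predictor pays for every bit. An estimator either sees a positive example in that interval, and recovers all the bits, or sees none, in which case the point is probably too rare to matter.

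A second factor $\ell$ comes from using $\ell$ addresses, whose intervals have geometrically increasing lengths. The factor $L$ comes from repeating this along a path in a tree, on which the points become so rare that each is likely to be seen too late to help the predictor. Neither repetition costs the estimator more than a constant factor.

**Corollary 12.** *Let $4/n\le\epsilon\le2^{-32}$ and $0\le\gamma\le1$. Taking suprema over all domains and all $F_n$ with $\mathrm{est}(F_n)\le\epsilon$ and $\gamma(F_n)\le\gamma$, we have*

$$\sup\mathrm{pred}^*(F_n)=\Theta\Big(\epsilon\log^2\frac1\epsilon+\gamma\Big),\qquad\sup\mathrm{pred}(F_n)=\Theta\Big(\epsilon\,\frac{\log^3(1/\epsilon)}{\log\log(1/\epsilon)}+\gamma\Big),$$

*where the implied constants are universal.*

**Proof:** Each such $F_n$ has a $2\epsilon$-estimator, so Theorem 6 gives the upper bounds. For the lower bounds it suffices to attain each of the two terms separately.

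Apply Theorem 11 with $q=\lfloor\epsilon n/4\rfloor\ge\epsilon n/8$ and $\ell=\lfloor\frac14\log(1/\epsilon)\rfloor$. This gives the terms in $\epsilon$, with $\gamma(F_n)=0$. If $\gamma<1/n$, these terms dominate. Otherwise, take the sequences of constant functions that are arbitrary for the first $\lfloor\gamma n\rfloor$ steps and zero afterwards. They can be estimated exactly and have $\gamma(F_n)\le\gamma$. On a uniformly random one of them, every prediction strategy has expected error at least $\lfloor\gamma n\rfloor/(2n)\ge\gamma/4$. □

Taking $q=1$ in Theorem 11 shows that the full gap occurs at VC-dimension one. There the total estimation error is at most 4, while prediction requires $\Omega(\log^3n/\log\log n)$ mistakes.

The squared logarithm in Theorem 10 is also optimal, however many blocks there are. The lower bound on $\mathrm{pred}^*$ uses a fixed distribution and a random target, so we may draw an independent target in each block.

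Finally, the second part of Theorem 6 does not extend to legal sets that depend on $P$, even if they are closed under dilution. To see this, let $1\le T\le n$ and $X=\{a,v\}\cup\{0,1\}^T$. For $w\in\{0,1\}^T$, let $P_w$ give mass $1/(2T)$ to $w$ and the rest to $v$. Let $f^w_t(v)=w_t$ for $t\le T$, with all other values zero. Under $P_w$ and its dilutions only $\bar f^w$ is legal, and under other distributions only the zero sequence is legal.

Consider the algorithm that returns $\bar f^w$ if it sees the point $w$, and zero otherwise. Under $\alpha P_w+(1-\alpha)\delta_a$, its expected error is at most $(\alpha T/n)e^{-\alpha n/(2T)}\le(T/n)^2$. On the other hand, take $w$ uniformly random and $P=P_w$. At each time $t\le T$, the point $w$ is still unseen with probability at least $1/2$, and in that case an uninformed strategy mislabels $v$ with probability $1/2$. Its expected error is therefore at least $T/(8n)$. So for such families the price of prediction over the same horizon can be a square root.

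## Appendix A: Proof of Theorem 11

**The construction.** Put $\rho=4\ell^2$. Since $\ell\ge8$, we have $\rho\le\rho^L\le2^\ell$. An *address* is a string of $\ell$ bits. A *key* is a list of $\ell$ addresses, and so has $\ell^2$ bits. A *node* is a list of fewer than $L$ keys, possibly empty. The domain consists of a point $a$ and $q$ disjoint copies of the set of nodes. The class $F$ consists of the indicator functions of the sets that omit $a$ and contain at most one node from each copy. Its VC-dimension is $q$.

For $1\le r\le L$ and $1\le i\le\ell$, put

$$s_r=q\rho^r,\qquad\mu_i=q\ell2^{\ell+i}.$$

Note that $\ell s_r\le\mu_i$. Time is divided into disjoint intervals as follows.

- First come *phases* $1,\dots,L$, in this order. Phase $r$ consists of $\ell^2$ *runs*, each of length $s_r$.
- Then, for each pair $(r,i)$, there is a *table*. It consists of $2^\ell$ *cells* of length $\mu_i$, indexed by the addresses.

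The total length is at most

$$2q\ell^22^\ell+L2^\ell\cdot q\ell2^{2\ell+1}\le4q\ell^22^{3\ell}\le q2^{4\ell}\le n.$$

A legal sequence is specified by choosing keys $c_1,\dots,c_L$ separately for each copy. Within a copy, let $v_r$ be the node $(c_1,\dots,c_{r-1})$.

- Throughout the $j$th run of phase $r$, the label of $v_r$ is the $j$th bit of $c_r$.
- In table $(r,i)$, the label of $v_r$ is 1 throughout the cell indexed by the $i$th address of $c_r$. Call this the *marked* cell.

All other labels are 0. Each function in the sequence lies in $F$, and $a$ is an anchor.

**Estimation.** The algorithm treats the copies separately. Fix a distribution $P$, a target and a copy, and put $p_r=P(v_r)$. Say that the pair $(r,i)$ is *recovered* if the sample contains a positive example from this copy that either occurs during table $(r,i)$, or is a node $v_{r'}$ with $r'>r$. In either case, that example determines both $v_r$ and the $i$th address of $c_r$.

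For each recovered pair, the algorithm gives $v_r$ its correct label during table $(r,i)$ and during the $\ell$ runs that spell out this address. Everywhere else it outputs 0. All its errors are due to unrecovered pairs, and such a pair contributes at most $p_r(\mu_i+\ell s_r)\le2p_r\mu_i$ to $\|\bar h-\bar f\|_P$.

Let $\theta_r=e^{-p_r\mu_\ell}$. If $(r,i)$ is not recovered, then $v_r$ is not drawn during the marked cell of table $(r,i)$. Also, for each $r'>r$, the node $v_{r'}$ is not drawn during the marked cell of table $(r',\ell)$. These cells are disjoint, so

$$\Pr\big((r,i)\text{ is not recovered}\big)\le e^{-p_r\mu_i}\prod_{r'>r}\theta_{r'}.$$

For $y\ge0$ we have $ye^{-y}\le2(e^{-y/2}-e^{-y})$. Since the $\mu_i$ double, the sum over $i$ telescopes:

$$\sum_{i=1}^\ell2p_r\mu_ie^{-p_r\mu_i}\le4\big(e^{-p_r\mu_1/2}-e^{-p_r\mu_\ell}\big)\le4(1-\theta_r).$$

The expected contribution of this copy is therefore at most

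$$4\sum_{r=1}^L(1-\theta_r)\prod_{r'>r}\theta_{r'}=4\Big(1-\prod_{r=1}^L\theta_r\Big)\le4.$$

Summing over the copies gives $\mathrm{est}(F_n)\le4q/n$.

**Uninformed prediction.** Choose all keys independently and uniformly. Let $P$ give mass $p_r=1/(4s_r)$ to the node $v_r$ of each copy, for every $r$, and the remaining mass to $a$. This is possible because $q\sum_rp_r<1$. Define the *type* of an example to be $(\kappa,r)$ if it is the node $v_r$ of copy $\kappa$, and $a$ otherwise. The sequence of types is independent of the keys.

Fix a copy $\kappa$, a phase $r$, a run in that phase and a time $t$ in that run. Let $\beta$ be the bit of $c_r$, in copy $\kappa$, that belongs to this run. Let $G$ be the event that, before time $t$,

- no example of type $(\kappa,r')$ with $r'>r$ has appeared, and
- no example of type $(\kappa,r)$ has appeared during this run.

We have $t\le2\ell^2s_r$ and $\sum_{r'>r}p_{r'}\le1/(2\rho s_r)$. Hence

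$$1-\Pr(G)\le\frac{\ell^2}{\rho}+s_rp_r=\frac12.$$

Condition on a sequence of types for which $G$ holds, on the coins of the strategy, and on all bits of the keys other than $\beta$. Then $\beta$ is still uniform. The points seen before time $t$ are determined, because $v_1,\dots,v_r$ do not involve $c_r$. Their labels are determined too, because the tables have not begun and $v_r$ has not been drawn during this run. So $h_t(v_r)$ is determined, and it differs from $f_t(v_r)=\beta$ with probability $1/2$.

It follows that the point $v_r$ of copy $\kappa$ contributes at least $p_r/4$ to $E\|\bar h-\bar f\|_P$ at time $t$, and at least $s_rp_r/4=1/16$ over the run. Summing over copies, phases and runs gives $qL\ell^2/16$. Some choice of the keys, with its distribution $P$, achieves at least this average.

**Informed prediction.** Choose the keys in the same way, but let $P$ give mass $1/(4s_1)$ to the empty node $v_1$ of each copy, and the remaining mass to $a$. This distribution does not depend on the keys, so knowing it reveals nothing about them. The preceding argument, applied to phase 1 alone, gives $E\|\bar h-\bar f\|_P\ge q\ell^2/16$. □
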